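# Risk Prediction in a Better World: A Short Proof by Exact Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

A corrective transformation turns the probabilities of success in the real world into those of a better one. Dwork, Reingold and Rothblum showed that a predictor multicalibrated with respect to the corrected probabilities can be learned from real outcomes exactly when the transformation is robust to random instantiations.

We give a short, self-contained proof. Running the transformation afresh for each training example yields *exact* independent samples from a fixed predictor that, by robustness, is close to the target. A single inequality then carries multicalibration over to the target. The argument also improves a cube-root loss in the original proof to a square root, which is optimal for sample bounds that do not depend on the feature space.

**2012 ACM Subject Classification** Theory of computation → Machine learning theory

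**Keywords and phrases** Algorithmic Fairness, Multicalibration, Corrective Transformations, Random Instantiations

## 1 Introduction

A risk predictor trained on observed outcomes describes the world that produced them, including its injustices. One may prefer to predict what would happen under fairer conditions. Dwork, Reingold and Rothblum [2] model such conditions by a transformation $\tau$ applied to the true probabilities $p^*$. The learner sees only Boolean outcomes drawn according to $p^*$, and must produce a predictor that is multicalibrated with respect to $\tau(p^*)$.

**Two transformed worlds.** A *random instantiation* of a predictor $p$ tosses each individual's coin once and for all, producing a Boolean predictor. Let $f_p$ be the expected result of transforming $p$, and let $g_p$ be the expected result of transforming a random instantiation of $p$. The transformation is *robust to random instantiations* if these two predictors are always close.

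▶ **Theorem 1** ([2], informal). *If a transformation is robust to random instantiations, then multicalibration with respect to $f_{p^*}$ can be achieved from real outcomes. If it is not, then even multiaccuracy is out of reach for a learner that rarely sees an individual twice.*

**The simplification.** Most of the proof in [2] concerns the positive direction. It trains a pool of parameter settings for $\tau$ and labels new examples using random members of the pool. The labels therefore follow a random predictor that only approximates $g_{p^*}$. Controlling this predictor takes a concentration argument and an averaging argument (Claim 14 and Corollary 15 there). The proof then deletes three kinds of exceptional points and bounds how the deletions move conditional means (Proposition 16 there).

Two changes remove all of these steps.

- We use each parameter setting once and discard it. The resulting examples are independent and follow $g_{p^*}$ exactly, so there is no approximation to analyze.
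- We add up calibration errors over level sets and delete only whole level sets. No conditional mean moves, and small level sets need no special care.

The price is one run of the parameter learner per example, which keeps the sample complexity polynomial.

**On related work.** The theorem is due to [2], and we know of no other proof. Two ideas we use are also theirs: reading observed outcomes as the values of a random instantiation, and keeping the first label when an individual reappears. Our negative direction is their two-experiment argument, shortened by working only with expectations.

Like [2], we use an ordinary multicalibration learner. We include its analysis, which is the boosting argument of Hébert-Johnson, Kim, Reingold and Rothblum [4] (see also [7]), applied to the standard signed calibration tests. Noarov and Roth [6] give a learner for those tests that needs fewer samples. Passing from summed calibration error to the definition in [4] by a Markov-type argument is known [1, 3]; we let that same step absorb the robustness error.

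## 2 Preliminaries and Definitions

**Notation.** The feature space is $\mathcal X=\{0,1\}^d$, with a distribution $\mu$ (written $\mathcal D_{\mathcal X}$ in [2]). Functions on $\mathcal X$ are averaged under $\mu$, and $\langle h\rangle_S=\mathbf E[h(x)\mid x\in S]$. A *predictor* is a map $p:\mathcal X\to[0,1]$. An example $(x,y)\sim\mathcal D(p)$ has $x\sim\mu$ and $y\sim\mathrm{Ber}(p(x))$. A random instantiation $P\leftarrow\mathsf{RI}(p)$ has independent values $P(x)\sim\mathrm{Ber}(p(x))$.

We use Hoeffding's inequality [5]: the average of $s$ i.i.d. variables in an interval of length $w$ exceeds its mean by $t$ or more with probability at most $e^{-2st^2/w^2}$. The same bound holds for the lower tail.

### 2.1 Multiaccuracy and Multicalibration

Given a predictor $q$ and a set $S$, the *level sets* of $S$ are the sets $S_v=\{x\in S:q(x)=v\}$.

▶ **Definition 2** (Multiaccuracy and multicalibration [4, 2]). *Let $f,q$ be predictors and let $\mathcal C$ be a nonempty collection of subsets of $\mathcal X$. With respect to $f$, the predictor $q$ is:*

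- *$(\mathcal C,\alpha,\gamma)$-multiaccurate if $|\langle f-q\rangle_S|\le\alpha$ for each $S\in\mathcal C$ with $\mu(S)\ge\gamma$;*
- *$(\mathcal C,\alpha,\gamma)$-multicalibrated if each such $S$ has a subset $S'$, with $\mu(S')\ge(1-\alpha)\mu(S)$, such that $|\langle f\rangle_{S'_v}-v|\le\alpha$ whenever $\mu(S'_v)>0$.*

Splitting $S$ into $S'$ and $S\setminus S'$ shows that multicalibration with error $\alpha$ implies multiaccuracy with error $2\alpha$. In the proof we work with the summed calibration error
$$\mathrm{err}_S(q,f)=\sum_v\big|\mathbf E[\mathbf 1_{S_v}\cdot(f-v)]\big|.$$
By the triangle inequality, it is at least $|\mathbf E[\mathbf 1_S\cdot(f-q)]|$.

## 3 Transformations and the Learning Goal

The definitions in this section are those of [2].

▶ **Definition 3** (Transformation). *A transformation $(\mathcal L,\tau)$ acts on a predictor $p$ in two stages. First, the parameter learner $\mathcal L$ reads at most $m$ independent examples and outputs parameters $\pi$. Depending on the type of $\mathcal L$, the examples are either drawn from $\mathcal D(p)$ or have the form $(x,p(x))$ with $x\sim\mu$. Second, each $x$ receives the score $\tau_\pi(x,p(x))\in[0,1]$. Both stages may be randomized, and $m=0$ is allowed.*

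*The* canonical transformed predictor, *written $\mathbb C[\tau(p)]$ in [2], is*
$$f_p(x)=\mathbf E\big[\tau_\pi(x,p(x))\big],$$
*where the expectation is over the examples and the coins of both stages.*

▶ **Definition 4** (Learner for a transformation). *An algorithm is a $(\mathcal C,\alpha,\beta,\gamma)$-multicalibration learner for $(\mathcal L,\tau)$ if, for every $p^*$, given i.i.d. examples from $\mathcal D(p^*)$, its output is $(\mathcal C,\alpha,\gamma)$-multicalibrated with respect to $f_{p^*}$ with probability at least $1-\beta$. Multiaccuracy learners are defined likewise.*

## 4 The Characterization

▶ **Definition 5** (Robustness [2]). *Put $g_p(x)=\mathbf E_{P\leftarrow\mathsf{RI}(p)}[f_P(x)]$. A transformation is $(\varepsilon,\delta)$-robust to random instantiations if every predictor $p$ satisfies*
$$\mu\{x:|f_p(x)-g_p(x)|>\varepsilon\}\le\delta.$$

▶ **Theorem 6** (Main theorem; cf. [2, Theorem 11]). *Fix $\mathcal X$, $\mu$, a transformation $(\mathcal L,\tau)$, and $\varepsilon,\delta>0$.*

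- *Suppose the transformation is $(\varepsilon,\delta)$-robust. Then there is an algorithm that, for every $\mathcal C$ and all $\alpha,\beta,\gamma\in(0,1]$ with $\alpha\ge2(\varepsilon+\delta/\gamma)$, is a $(\mathcal C,\alpha,\beta,\gamma)$-multicalibration learner with sample complexity*
$$(m+1)\cdot\mathrm{poly}\big(\log|\mathcal C|,\,1/\alpha,\,\log(1/\beta),\,1/\gamma\big).$$
*The polynomial is universal when $\alpha\ge2(\varepsilon+\sqrt{\delta/\gamma})$. Below that threshold, its coefficients may depend on the fixed space $\mathcal X$. For multiaccuracy, a universal polynomial suffices throughout.*

- *Suppose the transformation is not $(\varepsilon,\delta)$-robust. Then there is a set $S$ such that every $(\{S\},\alpha,\beta,\delta/2)$-multiaccuracy learner has $\alpha+\beta>(\varepsilon-\kappa)/2$. Here $\kappa$ bounds the probability that the learner's sample contains a repeated feature vector.*

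**Comparison with the original statement.** The negative direction implies that of [2], which excludes $\alpha+\beta<\varepsilon/2-\kappa$. In the positive direction, [2] leaves the dependence on $m$ implicit and writes the error as $\alpha=O(\varepsilon+\delta/\gamma)$. This must be read as saying that error of that order is attainable, since arbitrarily small error is not.¹

The proof in [2] actually reaches error of order $\varepsilon+(\delta/\gamma)^{1/3}$, as its final choice of parameters shows. We reach $\varepsilon+(\delta/\gamma)^{1/2}$ with a universal polynomial. We also reach the printed linear bound, but there the sample size grows with $|\mathcal X|$, so that case is mainly of formal interest. Proposition 10, which the proof does not use, shows that some such growth is unavoidable.

¹ The map $\tau(x,t)=\varepsilon\cdot\mathbf 1[t=1/2]$ is $(\varepsilon,\delta)$-robust for every $\delta$, yet no bounded sample distinguishes $p^*\equiv1/2$ from all nearby constants.

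**Proof of Theorem 6.** The *consistent version* of a sequence of examples replaces each label by the label attached to the first occurrence of the same feature vector. Both directions rest on the following instance of deferred decisions.

▷ **Claim 7.** The consistent version of an i.i.d. sequence from $\mathcal D(p)$ is distributed as $(x_i,P(x_i))_i$, where the $x_i$ are i.i.d. from $\mu$ and $P\leftarrow\mathsf{RI}(p)$ is independent of them.

*Proof.* Condition on the feature vectors. In both sequences, all occurrences of a vector $x$ share one label, that label has law $\mathrm{Ber}(p(x))$, and the labels of distinct vectors are independent. ◁

**Direction I: A multiaccuracy learner forces robustness.** Let $p$ violate Definition 5. One of the sets $\{f_p-g_p>\varepsilon\}$ and $\{g_p-f_p>\varepsilon\}$ has mass greater than $\delta/2$. Call it $S$.

Take a $(\{S\},\alpha,\beta,\delta/2)$-multiaccuracy learner. For a predictor $r$, let $a(r)$ be the expectation of $\langle q\rangle_S$, where $q$ is the learner's output on examples from $\mathcal D(r)$. The learner's error on $S$ is always at most $1$, and it exceeds $\alpha$ with probability at most $\beta$. Hence $|a(r)-\langle f_r\rangle_S|\le\alpha+\beta$. Taking $r=p$, and then averaging over $r=P\leftarrow\mathsf{RI}(p)$, gives
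$$|a(p)-\langle f_p\rangle_S|\le\alpha+\beta,\qquad |\mathbf E[a(P)]-\langle g_p\rangle_S|\le\alpha+\beta.$$

Now run the learner twice with the same coins, once on a sequence from $\mathcal D(p)$ and once on its consistent version. The outputs agree unless the first run meets a repeated feature vector. By Claim 7, it follows that $|a(p)-\mathbf E[a(P)]|\le\kappa$. Therefore
$$\varepsilon<|\langle f_p-g_p\rangle_S|\le2(\alpha+\beta)+\kappa.$$

**Direction II: Robustness yields a multicalibration learner.** Write $f=f_{p^*}$ and $g=g_{p^*}$. We sample from $\mathcal D(g)$, learn a predictor that is calibrated for $g$, and check it against $f$.

> **Algorithm 1** One example from $\mathcal D(g)$.
>
> 1. Draw $m+1$ fresh examples from $\mathcal D(p^*)$, and let $(x_0,y_0),\dots,(x_m,y_m)$ be their consistent version.
> 2. Run $\mathcal L$ on the last $m$ of them to get $\pi$.
> 3. Output $(x_0,y)$, where $y\sim\mathrm{Ber}(\tau_\pi(x_0,y_0))$.

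▷ **Claim 8.** Independent runs of Algorithm 1 produce i.i.d. examples from $\mathcal D(g)$.

*Proof.* By Claim 7 we may take $y_i=P(x_i)$, with $P\leftarrow\mathsf{RI}(p^*)$ independent of the $x_i$. Condition on $P$ and $x_0$. Because $P$ is Boolean, its outcomes equal its predictions. So $\mathcal L$, whichever its type, receives exactly the input that Definition 3 prescribes for $P$. Thus $\Pr[y=1\mid P,x_0]=f_P(x_0)$, and averaging over $P$ gives $\Pr[y=1\mid x_0]=g(x_0)$. ◁

The next claim is the standard multicalibration learner, which [2] uses as a black box.

▷ **Claim 9** (after [4, 7]). Let $\eta\in(0,1]$. From $O\big(\eta^{-4}(\eta^{-1}+\log(|\mathcal C|/\beta))\big)$ i.i.d. examples of $\mathcal D(g)$, one can find a predictor $q$ such that, with probability at least $1-\beta$,
$$\mathrm{err}_S(q,g)\le\eta\quad\text{for all }S\in\mathcal C.\tag{1}$$

*Proof.* Let $k=\lceil3/\eta\rceil$. We maintain $q$ with values in $V=\{0,1/k,\dots,1\}$, starting from $q\equiv0$. A *test* is a function $\phi(x)=\mathbf 1_S(x)\,\sigma(q(x))$ with $S\in\mathcal C$ and $\sigma:V\to\{\pm1\}$. Its *advantage* is $\mathbf E[\phi\cdot(g-q)]$. For a given $S$, the largest advantage equals $\mathrm{err}_S(q,g)$.

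Run at most $k^2$ rounds. In each, estimate every advantage by averaging $\phi(x)(y-q(x))$ over $\lceil2k^2\ln(2^{k+2}k^2|\mathcal C|/\beta)\rceil$ fresh examples. There are at most $2^{k+1}|\mathcal C|$ tests per round. By Hoeffding's inequality and a union bound, all estimates in all rounds are accurate to within $1/k$, except with probability $\beta$. Assume that they are.

If no estimate exceeds $2/k$, stop. All advantages are then at most $3/k$, so (1) holds. Otherwise, pick a test $\phi$ whose estimate exceeds $2/k$, and replace $q$ by $q+\phi/k$ clipped to $[0,1]$. The values stay in $V$. Since $\phi$ has advantage above $1/k$,
$$\mathbf E[(g-q-\phi/k)^2]<\mathbf E[(g-q)^2]-\frac2{k^2}+\frac1{k^2},$$
and clipping cannot increase the distance to $g$. So each update lowers $\mathbf E[(g-q)^2]\in[0,1]$ by more than $1/k^2$, and the procedure stops within the allotted rounds. ◁

**From $g$ to the canonical transformed predictor.** Run Claim 9 with $\eta=\alpha^2\gamma/8$ on examples from Algorithm 1. This has the stated sample complexity, with a universal polynomial. Assume (1), and fix $S\in\mathcal C$ with $\mu(S)\ge\gamma$.

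By robustness, $|f-g|\le\varepsilon+\mathbf 1_B$ for a set $B$ with $\mu(B)\le\delta$. So every union $U$ of level sets of $S$ satisfies
$$\mathrm{err}_U(q,f)\;\le\;\mathrm{err}_S(q,g)+\mathbf E\big[\mathbf 1_U\cdot|f-g|\big]\;\le\;\eta+\varepsilon\mu(U)+\delta.\tag{2}$$

*Multiaccuracy.* Taking $U=S$ gives $|\langle f-q\rangle_S|\le\varepsilon+(\delta+\eta)/\gamma\le\alpha$.

*Multicalibration for $\alpha\ge2(\varepsilon+\sqrt{\delta/\gamma})$.* Let $U$ be the union of the positive-mass level sets with $|\langle f\rangle_{S_v}-v|>\alpha$. The left side of (2) is then at least $\alpha\mu(U)$, so
$$\mu(U)\le\frac{\eta+\delta}{\alpha-\varepsilon}\le\frac{\alpha^2\gamma/8+\alpha^2\gamma/4}{\alpha/2}\le\alpha\mu(S).$$
Hence $S'=S\setminus U$ satisfies Definition 2.

*Multicalibration for the remaining $\alpha\ge2(\varepsilon+\delta/\gamma)$.* Run Claim 9 with all subsets of $\mathcal X$ in place of $\mathcal C$, which replaces $\log|\mathcal C|$ by $O(|\mathcal X|)$. Applying (1) to $\{g>q\}$ and its complement gives $\mathbf E|g-q|\le2\eta$. By Markov's inequality, $W=\{|g-q|>\alpha/2\}$ has mass at most $\alpha\gamma/2$. Also $\mu(B)\le\delta\le\alpha\gamma/2$. Outside $W\cup B$ we have $|f-q|\le\varepsilon+\alpha/2\le\alpha$ pointwise, so $S'=S\setminus(W\cup B)$ satisfies Definition 2. ◀

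**The square root is necessary.** The proof of the characterization is complete. We close by showing that no universal polynomial suffices once $\alpha$ is a small constant times $\sqrt\delta$. For $\varepsilon=\delta\to0$, this rules out multicalibration error $O(\varepsilon+\delta/\gamma)$ with a sample bound independent of $\mathcal X$.

▶ **Proposition 10.** *Let $0<\varepsilon\le\alpha\le1/25$ and $\delta=605\alpha^2$. For every $d$ there are a distribution $\mu$ on $\{0,1\}^d$, a collection $\mathcal C$ of two sets, and an $(\varepsilon,\delta)$-robust transformation with $m$ independent of $d$, such that any $(\mathcal C,\alpha,1/3,1/2)$-multicalibration learner needs $\Omega(2^{d/2})$ examples as $d\to\infty$.*

**Proof.** Put $\theta=11\alpha<1/2$, so that $\delta=5\theta^2$.

*The transformation.* The parameter learner reads $m=\lceil\theta^{-4}\ln(1/\varepsilon)\rceil$ examples $(x,p(x))$. It reports "rare" if at most a $4\theta^2$ fraction of them have $p(x)=1/2$. On that report, $\tau$ changes the score $1/2$ to $0$. It makes no other changes.

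Boolean predictors are left alone, so $g_p=p$. Also $f_p=p$ outside $H_p=\{p=1/2\}$. If $\mu(H_p)>\delta$, Hoeffding's inequality gives $\Pr[\text{rare}]\le\varepsilon$, and so $|f_p-p|\le\varepsilon$ everywhere. This proves robustness. Similarly, if $\mu(H_p)\le3\theta^2$, then $\Pr[\text{rare}]\ge1-\varepsilon$, and so $f_p\le\varepsilon$ on $H_p$.

*Two worlds.* Give one point $z$ mass $1-\theta$, and spread mass $\theta$ uniformly over $A=\mathcal X\setminus\{z\}$. Let $\mathcal C=\{\{z\},\mathcal X\}$. Define predictors $p$ and $r$, both equal to $1$ at $z$, as follows.

- On $A$, let $p\equiv\theta$. Then $f_p=p$.
- Independently for each $x\in A$, let $r(x)$ be $1/2$ with probability $2\theta$ and $0$ otherwise. By the law of large numbers, $\mu(H_r)\le3\theta^2$ with probability $1-o(1)$. Call such an $r$ *typical*; it has $f_r\le\alpha$ on $A$.

*No predictor serves both.* Let $f$ be $f_p$, or $f_r$ for a typical $r$, and suppose $q$ is $(\mathcal C,\alpha,1/2)$-multicalibrated with respect to $f$. Calibration on $\{z\}$ forces $q(z)\ge1-\alpha$.

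Let $S'$ witness calibration on $\mathcal X$; it omits mass at most $\alpha$. On the level set $S'_{q(z)}$, the mean of $1-f$ is at most $2\alpha$. Since $1-f\ge1/2$ on $A$, this level set meets $A$ in mass at most $4\alpha$. Every other level set of $S'$ lies inside $A$. So on all but mass $5\alpha$ of $A$, we have $q\ge\theta-\alpha=10\alpha$ if $f=f_p$, and $q\le2\alpha$ if $f=f_r$. As $\mu(A)=11\alpha$, no $q$ satisfies both conclusions.

*The worlds look alike.* Consider the event that a learner's output is multicalibrated with respect to $f_p$. It has probability at least $2/3$ when $p^*=p$, and at most $1/3+o(1)$ when $p^*$ is the random predictor $r$. Yet given any $n$ feature vectors with no repetition inside $A$, the labels have the same law in both experiments. Such a repetition has probability at most $n^2/|A|$. Hence a learner with $n$ examples must have $n^2\ge(1/3-o(1))(2^d-1)$. ◀
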